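\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ob}{\bigcirc}
\newcommand{\kb}{\mathbf{R}}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\spr}{\mathrm{sp}}

\title{Defeasible Conditional Obligation and the Limits of Local Preference-based Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horty doubted that orderings on worlds can reproduce reasoning with norms that have exceptions, but offered no proof. This paper shows that no fixed number of orderings can do so, under any truth-conditions, provided that worlds are valuations and the truth-conditions are local (they inspect only the worlds satisfying the antecedent). The obstruction is identified exactly for norms whose bodies are conjunctions of literals about circumstances and whose heads concern conduct. A class of such normative systems has a local semantics with finitely many relations of finite arity if and only if its number of independent exceptions is bounded. Probabilities and utilities, compared by polynomial inequalities, capture no further class. A second dichotomy, for binary relations and a simpler format of norms, shows that two weak postulates already lead to impossibility, in contexts free of dilemmas and of reasoning by cases. On the positive side, two preorders give the norm-based verdicts whenever every best conduct is available in a least exceptional world.
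\end{abstract}

\section{Introduction}

There are two main ways to interpret ``it ought to be that $B$, given $C$''. In a preference-based semantics \cite{H69,vF72,L73}, the worlds are ranked in advance, and the antecedent selects the worlds to be compared. In a norm-based semantics \cite{Horty93,Horty12,MT01}, the antecedent triggers some norms, some of these override others, and the rest are obeyed as far as possible. For a fixed set of unconditional norms the two methods agree \cite{L81}. Horty asked whether they can still be reconciled when norms have exceptions. He expected a negative answer, while acknowledging that he had no argument for it \cite[p.~449]{Horty14}.

A particular semantics can be refuted by an inference that it validates and the norm-based account rejects. But the semantics can then be revised. Delgrande \cite{Del20} changes the way the ordering is built. Parent \cite{Parent26} uses two orderings and a different evaluation rule, and obtains Horty's verdicts on Horty's example. If two orderings fail on some other example, one may try three, or turn to expected utility. A negative answer to Horty's question has to cover all such revisions at once.

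This paper gives such an answer under two assumptions. First, the worlds are the valuations of the language; a bounded number of copies of each makes no difference. Second, the evaluation rule is \emph{local}: the truth of $\ob(B/C)$ depends only on how the $C$-worlds are related to one another and on which of them satisfy $B$. Nothing is assumed about how the relations are obtained from the norms, or about the logical laws of $\ob$. The norms considered have a conjunction of literals about circumstances as body, and a formula about conduct as head. There are three main results.

\begin{itemize}
\item[(i)] A class of normative systems has a local semantics with finitely many relations of finite arity iff it has bounded \emph{width}, a count of independent exceptions. This holds for every method of ranking conduct by the triggered norms, with or without priorities. It remains true if real-valued parameters and polynomial comparisons are allowed (Th.~\ref{th:width}). One rule with $m$ exceptions already requires $\Theta(m)$ binary relations (Cor.~\ref{cor:horty}).
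\item[(ii)] For binary relations, the impossibility does not depend on Horty's treatment of disjunctive antecedents. Consider complete, conflict-free systems with positive bodies and literal heads. Two weak postulates can be met with a bounded number of relations iff a second parameter, the \emph{spread}, is bounded (Th.~\ref{th:spread}). Independent copies of Horty's own example have unbounded spread.
\item[(iii)] Two preorders suffice, for every normative system of the given form, in the contexts where every best conduct is available in a least exceptional world (Th.~\ref{th:two}).
\end{itemize}

In (i) and (ii) the relations need not be transitive. This strengthens the negative halves, and the positive halves make use of it.

\section{Preliminaries}

\subsection{The Strengthening Problem}

\begin{example}[The asparagus, \cite{Horty93}]\label{ex:asp}
Etiquette forbids eating with one's fingers, $\ob\neg f$, and requires a napkin, $\ob n$. It makes an exception for asparagus, $\ob(f/a)$. One wants to infer $\ob(n/a)$ but not $\ob(\neg f/a)$. One also wants to keep $\ob\neg f$ without inferring $\ob\neg a$.
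\end{example}

In Parent's terminology \cite{Parent26}, carrying an obligation over to just the right antecedents is the \emph{strengthening problem}. Losing $\ob\neg f$ is \emph{drowning}, and inferring $\ob\neg a$ is the \emph{fallacy of the prohibited exception}. The norm-based solution is to apply a rule unless the antecedent establishes an exception to it. The next subsection states this solution in a general form.

\subsection{Codes}

Fix disjoint finite sets $\mathsf A$ of \emph{circumstance atoms} and $\mathsf F$ of \emph{conduct atoms}. A \emph{situation} is a valuation of $\mathsf A$, and a \emph{conduct} is a valuation of $\mathsf F$. A \emph{world} is a pair $w=(z_w,x_w)$ of a situation and a conduct, and $W$ is the set of all worlds. Boolean formulas are identified with their truth-sets. A \emph{context} is a non-empty $C\subseteq W$.

A \emph{case} is a consistent set of $\mathsf A$-literals. The case \emph{established} by $C$, written $T(C)$, is the set of $\mathsf A$-literals true throughout $C$. For a world, $T(w)$ means $T(\{w\})$.

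\begin{definition}[Code]\label{def:code}
A \emph{norm} is an obligation $\ob(h/\bigwedge S)$ whose body $S$ is a case and whose head $h$ is a consistent formula over $\mathsf F$. It is \emph{triggered} by a case $T$ if $S\subseteq T$. A \emph{code} $\kb$ consists of a finite set of norms and, for each case $T$, a preorder $\succeq_T$ on conducts. This preorder depends only on the set $\tau(T)$ of norms of $\kb$ triggered by $T$.
\end{definition}

The strict part of $\succeq_T$ is $\succ_T$. Write $\tau(C)$ for $\tau(T(C))$ and $\tau(w)$ for $\tau(T(w))$. Thus $\tau(C)=\bigcap_{w\in C}\tau(w)$.

\begin{definition}[Verdict]
$\best(C)$ is the set of $w\in C$ such that no $v\in C$ has $x_v\succ_{T(C)}x_w$. Put
\[
\kb\nm\ob(B/C)\quad\text{iff}\quad\best(C)\subseteq B.
\]
\end{definition}

The \emph{standard ranking} is defined as follows. A norm \emph{overrides} another if their heads are jointly inconsistent and its body properly includes the other's.\footnote{This is \cite[Def.~1]{Parent26} without hard information. The third clause of that definition is automatic here, since bodies and heads share no atoms.} A norm is \emph{in force} in $T$ if it is triggered and no triggered norm overrides it. Then $x\succeq_T y$ iff $x$ obeys every norm in force that $y$ obeys. Def.~\ref{def:code} equally admits weighted rankings, lexicographic rankings, and any other lifting of priorities among the triggered norms to a preorder.

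The standard ranking agrees with constrained input/output logic \cite{MT01}. Recall that $out_4^+(H,C)$ is the set of classical consequences of $C$ together with the norms in $H$, read as material implications. The full meet constrained output intersects these sets over the maximal $H$ whose output is consistent with $C$.

\begin{fact}\label{fact:io}
Under the standard ranking, $\kb\nm\ob(B/C)$ iff $B$ is in the full meet constrained output, for input $C$, of the norms in force in $T(C)$.
\end{fact}

\begin{proof}
The bodies of these norms follow from $C$. So the models of $out_4^+(H,C)$ are the $C$-worlds obeying all of $H$. As $H$ ranges over the maximal sets that have such a world, these models make up $\best(C)$.
\end{proof}

\begin{example}\label{ex:codes}
Three families of codes will be used, all with the standard ranking. The index $i$ ranges over $[m]=\{1,\dots,m\}$.
\begin{itemize}
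\item $\mathbf S_m$ (one rule, $m$ exceptions): $\ob\neg f$ and all $\ob(f/a_i)$.
\item $\mathbf A_m$ ($m$ copies of the asparagus): all $\ob\neg f_i$ and $\ob(f_i/a_i)$.
\item $\mathbf N_m$ (nested exceptions): all $\ob\neg f_i$ and $\ob(f_i/a_1\wedge\dots\wedge a_i)$.
\end{itemize}
\end{example}

Call a context \emph{factual} if it is defined by a formula over $\mathsf A$. The verdict of $\mathbf S_m$ on factual contexts $C$ is:
\begin{equation}\tag{H}\label{eq:H}
\ob(\neg f/C)\text{ holds iff $C$ entails none of }a_1,\dots,a_m.
\end{equation}
In the remaining factual contexts, $\ob(f/C)$ holds. These are also the verdicts of Horty's specificity logic \cite{Horty93}, and of his prioritized default logic \cite{Horty12} when the exceptions outrank the rule. Indeed, conclusions about $f$ trigger nothing further in a factual context, and there is exactly one extension. So (\ref{eq:H}) does not depend on the choice between sceptical and credulous reasoning, or on whether outputs are reused as inputs.

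\section{Framework}

\subsection{Local Semantics}

A model may carry relations or numbers. Relations are treated as functions with values in $\{0,1\}$, and lower arities are obtained by ignoring arguments.

\begin{definition}[Local semantics]\label{def:local}
Let $k,t\geq1$. A \emph{$(k,t)$-model} $M$ consists of functions $\rho_1,\dots,\rho_k:W^t\to\mathbb R$. A \emph{local truth-condition} is a class $\Phi$, closed under isomorphism, of finite structures $(X,\rho_1,\dots,\rho_k,B)$ with $\rho_i:X^t\to\mathbb R$ and $B\subseteq X$. Put
\[
M\models_\Phi\ob(B/C)\quad\text{iff}\quad(C,\rho_1|_C,\dots,\rho_k|_C,B\cap C)\in\Phi.
\]
The triple $(k,t,\Phi)$ is a \emph{local semantics}. It is \emph{relational} if only $\{0,1\}$-valued functions are admitted. It is \emph{tame} if, for each $X$ and $B$, the accepted tables of values form a finite Boolean combination of sets defined by polynomial inequalities.
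\end{definition}

An isomorphism is a bijection that preserves $B$ and the values of the $\rho_i$. Every relational semantics is tame, since a finite set of tables is defined by equations. In particular, the truth-condition of a relational semantics need not be first-order, or even computable.

\begin{definition}[Representation]
A model $M$ \emph{represents} $\kb$ on a context $C$, under $\Phi$, if for every $B$,
\[
M\models_\Phi\ob(B/C)\quad\text{iff}\quad\kb\nm\ob(B/C).
\]
A local semantics represents a class of codes on the contexts of some kind if each code in the class has a model that represents it on all contexts of that kind. When no kind is named, all contexts are meant.
\end{definition}

The vocabulary and the model may vary with the code. The triple $(k,t,\Phi)$ stays fixed.

\subsection{Scope}

\begin{example}
The following are relational, with $t=2$.
\begin{itemize}
\item Hansson's rule: all best $C$-worlds are $B$-worlds \cite{H69}.
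\item The $\exists\forall$ rule: some $C\wedge B$-world has no $C\wedge\neg B$-world at least as good as it \cite{vF72,L73}.
\item Parent's rule: the same test, applied to the most normal $C\wedge B$-worlds and the most normal $C\wedge\neg B$-worlds \cite{Parent26}.
\item Maximizing any fixed number of orderings in succession.
\end{itemize}
Comparing the expected utilities of $C\wedge B$ and $C\wedge\neg B$, as in \cite{Goble96}, is tame, with $k=2$ and $t=1$.
\end{example}

In Parent's models, two worlds with the same valuation are tied in both orderings, and may be identified. His replete models therefore fall under Def.~\ref{def:local}, whichever normality conditionals are chosen.

\begin{remark}[Copies]\label{rem:copies}
Suppose a model has between $1$ and $c$ copies of each valuation. Number the copies, and replace each $\rho_i$ by $c^t$ functions on valuations, one for each choice of copy numbers. Add $c$ functions recording which copies exist. The old structure on a context can be rebuilt from the new one, so locality and tameness are preserved. Hence the two dichotomies below hold for any fixed $c$. They also hold with no bound on copies if every non-empty set of worlds may serve as an antecedent, for one can then keep a single copy of each valuation.
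\end{remark}

\section{Arbitrary Contexts}\label{sec:all}

The following parameter counts the independent ways in which further facts can change the comparison between two conducts.

\begin{definition}[Width]
The \emph{width} $\wid(\kb)$ is the largest $s\geq0$ for which there are conducts $x,y$ and pairwise disjoint sets of literals $T,S_1,\dots,S_s$, whose union is a case, such that for every $i$,
\[
x\succ_{T\cup S_i}y\quad\text{iff}\quad x\not\succ_T y.
\]
\end{definition}

The sets $S_i$ are necessarily non-empty, and no two of them share an atom. The code $\mathbf S_m$ has width $m$: take $T=\emptyset$, $S_i=\{a_i\}$, $x=\neg f$ and $y=f$. The code $\mathbf N_m$ has width $1$, since any $S_i$ that triggers a new norm must contain the first $a_j$ missing from $T$. So a long chain of nested exceptions may have small width.

\begin{theorem}[First dichotomy]\label{th:width}
For a class $\mathcal K$ of codes, the following are equivalent:
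\begin{description}
\item[{\rm(i)}] $\mathcal K$ has bounded width;
\item[{\rm(ii)}] some relational local semantics represents $\mathcal K$;
\item[{\rm(iii)}] some tame local semantics represents $\mathcal K$.
\end{description}
If the width is at most $s$, one relation of arity $2s+2$ suffices. Conversely, suppose a relational $(k,t)$-model represents, under some local truth-condition, a code of width at least $2^d$, where $d\geq2$. Then
\begin{equation}\label{eq:bound}
2kt(4d+4)^{t-1}\ \geq\ 2^d-1.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:width}. For the lower bound, a situation can realize any subset of $2^d$ independent exceptions. This subset can be recovered from the verdicts on contexts that combine the situation with members of a fixed pool of at most $2d+1$ others. A local semantics has to store the subset in the relations between the situation and the pool, and there are too few of these. For the upper bound, when the width is small, few worlds can change a given comparison by leaving the context. The comparison in a large context is then the majority outcome over its immediate subcontexts.

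The following corollary answers Horty's question for local semantics.

\begin{corollary}[Horty's problem]\label{cor:horty}\
\begin{description}
\item[{\rm(a)}] For every tame local semantics and all sufficiently large $m$, no model satisfies {\rm(\ref{eq:H})}.
\item[{\rm(b)}] For $m\geq512$, no model with two binary relations satisfies {\rm(\ref{eq:H})} under any local truth-condition.
\item[{\rm(c)}] The least number of binary relations with which {\rm(\ref{eq:H})} can be satisfied under some local truth-condition is $\Theta(m)$.
\end{description}
\end{corollary}

By (c), up to a constant factor, one can do no better than to devote a separate relation to each norm.

\begin{remark}[Nonmonotonic entailment]
One might let a code select a class of models, and define entailment as truth in all of them. Suppose a tame local semantics is used in this way, and entails Horty's obligations for $\mathbf S_m$, with $m$ large. Each selected model then satisfies the right-to-left half of (\ref{eq:H}), so by (a) it fails the other half. Hence every selected model contains a spurious dilemma: both $\ob(f/C)$ and $\ob(\neg f/C)$ hold for some factual $C$.
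\end{remark}

\section{Regular Contexts}\label{sec:reg}

It may be objected that (\ref{eq:H}) is itself a mistake. It gives $\ob(\neg f/a_1\vee a_2)$, whereas reasoning by cases gives $\ob(f/a_1\vee a_2)$. This section shows that binary relations remain insufficient when such antecedents are set aside.

\subsection{Two Postulates}

\begin{definition}[Regularity]
A world $u\in C$ is \emph{least exceptional} in $C$ if $\tau(u)=\tau(C)$. A context is \emph{regular} if it has a least exceptional world.
\end{definition}

In a regular context, it makes no difference whether one applies the norms triggered by the antecedent or reasons by cases over its least exceptional worlds.

\begin{definition}[Simple code]
A code with the standard ranking is \emph{simple} if its bodies contain no negated atoms, its heads are literals, and in every situation $z$ the heads in force include exactly one of $f,\neg f$ for each $f\in\mathsf F$. These heads form the \emph{prescribed conduct} $\pi(z)$.
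\end{definition}

The codes of Ex.~\ref{ex:codes} are simple. For a simple code, call a literal \emph{live} in $C$ if it is the head of a norm in force in $T(C)$ and is consistent with $C$. Call $C$ \emph{clear} if it is regular and some $C$-world satisfies all its live literals. A clear context may make some violations unavoidable, but it presents no dilemma, and leaves nothing for further priorities to decide.

The postulates apply to a clear context $C$ and a literal $\ell$ that is live in $C$.
\begin{description}
\item[{\rm(SA)}] $\ob(\ell/C)$ holds.
\item[{\rm(NC)}] $\ob(B/C)$ fails whenever $B$ is inconsistent with $\ell$.
\end{description}
(SA) is strengthening of the antecedent for a norm whose exceptions are absent from the least exceptional worlds. It combines the ideas behind Parent's defeasible strengthening and no-drowning properties \cite{Parent26}, though it does not follow from them. (NC) is the reason for rejecting $\ob(\neg f/a)$ in Ex.~\ref{ex:asp}. No closure of obligations under consequence or conjunction is assumed. The verdict $\nm$ satisfies both postulates, since the best worlds of a clear context are those satisfying all live literals.

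\subsection{Dichotomy}

Let $\delta(x,y)$ be the number of atoms on which the conducts $x$ and $y$ differ.

\begin{definition}[Spread]
The \emph{spread} $\spr(\kb)$ of a simple code is the largest $s\geq1$ for which there are situations $z_1,\dots,z_s$ with $\delta(\pi(z_i),\pi(z_j))\geq s$ whenever $i\neq j$.
\end{definition}

A code of small spread prescribes only a few patterns of conduct, up to a few adjustments in each situation.

\begin{theorem}[Second dichotomy]\label{th:spread}
For a class $\mathcal K$ of simple codes, the following are equivalent:
\begin{description}
\item[{\rm(i)}] $\mathcal K$ has bounded spread;
\item[{\rm(ii)}] some local semantics with binary relations represents $\mathcal K$ on regular contexts;
\item[{\rm(iii)}] for some $k$, every code in $\mathcal K$ has a model with $k$ binary relations that satisfies {\rm(SA)} and {\rm(NC)}, under some local truth-condition, in all clear contexts of three worlds.
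\end{description}
A code that has a model as in {\rm(iii)} has spread less than $4\cdot64^k$.
\end{theorem}

The proof is in Appendix~\ref{app:spread}. The equivalence of (ii) and (iii) says that no class is gained by retreating from exact agreement on regular contexts to the two postulates.

\begin{corollary}\label{cor:log}
For $\mathbf A_m$ and for $\mathbf N_m$, the least number of binary relations with which {\rm(SA)} and {\rm(NC)} can be satisfied under a local truth-condition is $\Theta(\log m)$. The same holds for representation on regular contexts.
\end{corollary}

\begin{proof}
Let $s=\lfloor\sqrt m\rfloor$. For $j\in[s]$, let $z_j$ make exactly $a_1,\dots,a_{js}$ true. In both codes, these situations show that the spread is at least $s$. Th.~\ref{th:spread} gives the lower bound.

For the upper bound, label each pair $(u,v)$ with the numbers $\delta(\pi(z_u),x_v)$ and $\delta(x_u,x_v)$, and with whether $\tau(u)\subseteq\tau(v)$. One relation per bit gives $O(\log m)$ relations. The labels identify the least exceptional worlds $u$ of a regular context $C$. For any such $u$, the comparison $x_v\succeq_{T(C)}x_w$ holds iff
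\[
\delta(\pi(z_u),x_v)+\delta(x_v,x_w)=\delta(\pi(z_u),x_w).
\]
So the labels determine $\best(C)$.
\end{proof}

The two obstructions are independent. The codes $\mathbf S_m$ have spread $1$ and unbounded width. The codes $\mathbf N_m$ have width $1$ and unbounded spread. Thus one relation of arity four represents each $\mathbf N_m$, although no fixed number of binary relations does.

\begin{remark}[Exceptions and violations]
The second obstruction comes from combining exceptions with unavoidable violations. If all worlds of $C$ trigger the same norms, one ordering suffices, however many violations $C$ forces: compare worlds with the same triggered norms by their common ranking. If $C$ is regular and allows all norms in force to be obeyed together, two relations suffice. One is $\tau(u)\subseteq\tau(v)$, and the other is $x_v=\pi(z_u)$.
\end{remark}

\section{What Two Orderings Can Do}

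The lower bound of \S\ref{sec:all} uses contexts in which conduct is independent of circumstances, but which need not be regular. That of \S\ref{sec:reg} uses regular contexts in which the best conduct occurs only in exceptional worlds. A logic that reuses outputs as inputs may reject (SA) in the latter, though Horty's logics remain subject to Cor.~\ref{cor:horty}. The next theorem shows that a lower bound has to use at least one of these two features.

\begin{definition}[Stability]
A context $C$ is \emph{stable} if every world in $\best(C)$ has the same conduct as some least exceptional world of $C$.
\end{definition}

Define two preorders on $W$. Put $u\approx v$ iff $x_u=x_v$. Put $u\sqsupseteq v$ iff
\[
\tau(u)\subsetneq\tau(v),\quad\text{or}\quad\tau(u)=\tau(v)\text{ and }x_u\succeq_{T(u)}x_v.
\]

\begin{theorem}[Two orderings]\label{th:two}
Let $\ob(B/C)$ be true iff $B$ holds at every $C$-world that is $\approx$-equivalent to a $\sqsupseteq$-maximal $C$-world. This local semantics represents the class of all codes on stable contexts.
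\end{theorem}

\begin{proof}
Let $C$ be stable, and let $L$ be the set of its least exceptional worlds. Since $\best(C)$ is non-empty, so is $L$. Every world in $L$ is strictly above every world in $C\setminus L$, and within $L$ the relation $\sqsupseteq$ compares conducts by $\succeq_{T(C)}$. So all maximal worlds lie in $L$, and all worlds in $L\cap\best(C)$ are maximal.

Suppose $u\in L\setminus\best(C)$. By finiteness and transitivity, $x_w\succ_{T(C)}x_u$ for some $w\in\best(C)$. By stability, some world in $L$ has conduct $x_w$, so $u$ is not maximal. The maximal worlds are therefore exactly those of $L\cap\best(C)$.

Finally, $\best(C)$ is closed under $\approx$ within $C$. By stability, it is the closure of $L\cap\best(C)$.
\end{proof}

If bodies contain no negated atoms, any conjunction of circumstance atoms with a consistent formula about conduct is stable. So the semantics gives all the verdicts of Ex.~\ref{ex:asp}. In every context, its obligations are also closed under conjunction and logical consequence. Closure under consequence fails for Parent's rule. In his asparagus model, $\ob\neg f$ holds but $\ob\neg(a\wedge f)$ does not, because some most normal $a\wedge f$-world violates nothing.

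The last result shows that the restriction on copies in Rem.~\ref{rem:copies} cannot be dropped. Two orderings are enough if each world also carries a record of what has been established, which antecedents cannot mention.

\begin{proposition}\label{prop:states}
Let the states be the pairs $(w,T)$ with $T\subseteq T(w)$, and evaluate formulas at $w$. For every code there are preorders $\succeq_N$ and $\succeq_I$ on states with the following property. For each context $C$, the $\succeq_I$-maximal states among the $\succeq_N$-maximal $C$-states are the pairs $(w,T(C))$ with $w\in\best(C)$.
\end{proposition}

\begin{proof}
Let $\succeq_N$ be the reflexive closure of the relation that places $(u,\emptyset)$ above $(w,T)$ whenever $T\not\subseteq T(u)$. No state is both strictly above and strictly below another, so this is a preorder. A $C$-state $(w,T)$ is $\succeq_N$-maximal among $C$-states iff $T\subseteq T(C)$.

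Put $(v,T)\succeq_I(w,T')$ iff either $T\supsetneq T'$, or $T=T'$ and $x_v\succeq_T x_w$. Among the $\succeq_N$-maximal $C$-states, this preorder selects $T=T(C)$, and then the best worlds.
\end{proof}

\section{Related and Future Work}

The closest work is \cite{Parent26}, which supplies the problem and the idea of answering Horty with an additional ordering. It embeds its Hanssonian fragment into constrained input/output logic after writing the exceptions into the bodies of the norms. An exception is then tested at each world separately. In Fact~\ref{fact:io} it is tested against the antecedent, as in Horty's logics. The present results do not contradict that embedding. They limit how far it can be extended.

Earlier negative results concern more specific frameworks. Makinson \cite{Mak89} shows that default logic lacks cautious monotony, which holds in smooth preferential models. Doyle and Wellman \cite{DW91} apply Arrow's theorem to the aggregation of default preferences into a single ordering. Kolodny and MacFarlane \cite{KM10} argue that deontic selection must depend on an information state. Cor.~\ref{cor:horty} and Prop.~\ref{prop:states} support a similar conclusion for norms with exceptions. In choice theory, Kalai, Rubinstein and Spiegler \cite{KRS02} count the orderings needed to explain a choice function when each choice maximizes one of them. To my knowledge, no earlier result on Horty's problem covers arbitrary local truth-conditions or characterizes the representable classes.

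Several techniques are borrowed. Width adapts monotone block sensitivity, whose connection with set disjointness is used by Knop, Lovett, McGuire and Yuan \cite{KLMY21}. The counting in Appendix~\ref{app:width} follows the method of Babai, G\'al, Kimmel and Lokam \cite{BGKL03} for simultaneous messages. The majority rule is due to Gopalan, Nisan, Servedio, Talwar and Wigderson \cite{GNSTW16}. Th.~\ref{th:two} is in the spirit of Boutilier's combination of normality and preference with controllable atoms \cite{Bou94}. Prop.~\ref{prop:states} uses states in the manner of \cite{KLM90}.

Three questions remain open here. The first is to classify the classes representable on all contexts by binary relations, or by preorders alone. For simple codes, bounded width and bounded spread are both necessary. The second is to extend the dichotomies to bodies that mention conduct, as explicit contrary-to-duty norms do. The impossibility results already apply to any format containing the codes of Ex.~\ref{ex:codes}. The third concerns truth-conditions that inspect worlds outside the antecedent, about which nothing has been claimed.

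\appendix

\section{Proof of Th.~\ref{th:width} and Cor.~\ref{cor:horty}}\label{app:width}

\begin{lemma}\label{lem:maj}
For each $s\geq0$, a local semantics with one relation of arity $2s+2$ represents all codes of width at most $s$.
\end{lemma}

\begin{proof}
For worlds $v,w$ and a set $U\subseteq W\setminus\{v,w\}$, let $G_{v,w}(U)$ be the truth-value of
\[
x_v\succ_{T(U\cup\{v,w\})}x_w.
\]
Call $u\in U$ \emph{pivotal} if $G_{v,w}(U\setminus\{u\})\neq G_{v,w}(U)$.

At most $s$ worlds are pivotal. To see this, let $D=U\cup\{v,w\}$, and for each pivotal $u$ put
\[
S_u=T(D\setminus\{u\})\setminus T(D).
\]
A literal in $S_u$ is false at $u$ and true at all other worlds of $D$. So the sets $S_u$ are disjoint from one another and from $T(D)$. All these literals are true at $v$, so the union of these sets is a case. Adding any one $S_u$ to $T(D)$ changes whether $x_v$ is strictly better than $x_w$. The number of pivotal worlds is therefore at most the width.

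It follows that, for $|U|\geq2s+1$,
\begin{equation}\label{eq:maj}
G_{v,w}(U)=1\quad\text{iff}\quad G_{v,w}(U\setminus\{u\})=1\text{ for more than half of the }u\in U.
\end{equation}

Let the relation $\rho(v,w,u_1,\dots,u_{2s})$ hold iff
\[
x_v\succ_{T(\{v,w,u_1,\dots,u_{2s}\})}x_w.
\]
In an arbitrary finite structure $(X,\rho,B)$, define $G'_{v,w}(U)$ for $v,w\in X$ and $U\subseteq X\setminus\{v,w\}$ by recursion on $|U|$. For $|U|\leq2s$, its value is $1$ iff $\rho(v,w,u_1,\dots,u_{2s})$ holds for some tuple with $\{v,w,u_1,\dots,u_{2s}\}=U\cup\{v,w\}$, repetitions being allowed. For larger $U$, use rule (\ref{eq:maj}). Let $\Phi$ accept the structure iff every $w\in X\setminus B$ has some $v\in X$ with $G'_{v,w}(X\setminus\{v,w\})=1$.

The class $\Phi$ is closed under isomorphism and depends only on $s$. On the restriction of the model to a context $C$, induction on $|U|$ gives $G'=G$. So $\Phi$ accepts iff no world of $C\setminus B$ is best, that is, iff $\kb\nm\ob(B/C)$.
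\end{proof}

For the lower bounds, fix $n\geq2$ and $d\geq1$ with $3\leq n^d\leq\wid(\kb)$, and let $Q=[n]^d$. Take $x,y,T$ and sets $S_q$, for $q\in Q$, as in the definition of width. One of the comparisons in that definition is strict, so $x\neq y$. Call a circumstance atom \emph{idle} if it occurs neither in $T$ nor in any $S_q$. Define the following situations.
\begin{itemize}
\item $z^*$ satisfies $T$ and every $S_q$, and makes the idle atoms false.
\item For $Y\subseteq Q$, the situation $z_Y$ satisfies $T$ and makes the idle atoms true. It satisfies every literal of $S_q$ if $q\in Y$, and falsifies every literal of $S_q$ if $q\notin Y$.
\end{itemize}
The map $Y\mapsto z_Y$ is injective. Let $H_{j,i}=\{q\in Q:q_j=i\}$. The \emph{pool} consists of $z^*$ and the $dn$ situations $z_{H_{j,i}}$. For $p\in Q$, put
\[
C_{p,Y}=\{z^*,z_{H_{1,p_1}},\dots,z_{H_{d,p_d}},z_Y\}\times\{x,y\}.
\]
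Let $B$ be the set of worlds with conduct $x$.

\begin{lemma}\label{lem:read}
The verdicts of $\kb$ on the obligations $\ob(B/C_{p,Y})$, for $p\in Q$, determine $Y$.
\end{lemma}

\begin{proof}
All of $T$ is true throughout $C_{p,Y}$. Each idle atom takes both values there. Now let $\ell\in S_q$. Its negation fails at $z^*$. The literal $\ell$ itself is true throughout iff
\[
q\in Y\cap H_{1,p_1}\cap\dots\cap H_{d,p_d}=Y\cap\{p\}.
\]
Hence $T(C_{p,Y})$ is $T\cup S_p$ if $p\in Y$, and is $T$ otherwise.

Exactly the conducts $x$ and $y$ occur in $C_{p,Y}$. So $\kb\nm\ob(B/C_{p,Y})$ iff $x\succ_{T(C_{p,Y})}y$. By the choice of $S_p$, this verdict differs from the truth-value of $x\succ_T y$ exactly when $p\in Y$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:width}]
Lem.~\ref{lem:maj} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) was noted after Def.~\ref{def:local}. For the rest, suppose a $(k,t)$-model agrees with $\kb$, under $\Phi$, on all the obligations $\ob(B/C_{p,Y})$.

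Call $Y$ \emph{fresh} if $z_Y$ is not in the pool. Since $dn\leq n^d$ and $n^d\geq3$, the number of fresh sets is at least
\[
2^{n^d}-(dn+1)\geq2^{n^d-1}.
\]
For fresh $Y$, consider the worlds with conduct $x$ or $y$ whose situation is $z_Y$ or lies in the pool. There are at most $2dn+4$ of them. The \emph{record} of $Y$ lists the values of $\rho_1,\dots,\rho_k$ on the $t$-tuples of these worlds in which $(z_Y,x)$ or $(z_Y,y)$ occurs. The order of the list is the same for all $Y$, with $z_Y$ treated as a placeholder. A record has at most
\[
P=2kt(2dn+4)^{t-1}
\]
entries.

Suppose fresh sets $Y$ and $Y'$ have the same record. For each $p$, replacing $z_Y$ by $z_{Y'}$ is then an isomorphism from the structure on $C_{p,Y}$ to that on $C_{p,Y'}$, and it preserves $B$. By locality and Lem.~\ref{lem:read}, $Y=Y'$. A relational model has at most $2^P$ records, so $P\geq n^d-1$. With $n=2$, this is (\ref{eq:bound}).

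It remains to prove (iii)$\Rightarrow$(i). Let $\Phi$ be tame, and take $d=t$. Each $C_{p,Y}$ has at most $2t+4$ worlds, and the values on tuples from the pool do not depend on $Y$. So there are $c,D\geq1$, depending only on the semantics, with the following property. For each $p$ there are $c$ polynomials of degree at most $D$ whose signs at the record of a fresh $Y$ determine the truth-value of $\ob(B/C_{p,Y})$. By Lem.~\ref{lem:read}, distinct fresh sets give distinct sign patterns to these $cn^t$ polynomials in $P$ variables.

By Warren's theorem \cite{War68}, in the form given in \cite{GJ95}, any $N\geq P$ real polynomials of degree at most $D$ in $P$ variables have at most $(8\mathrm eDN/P)^P$ sign patterns in $\{-,0,+\}^N$. Here $P=O(n^{t-1})$, so $N=cn^t\geq P$ for large $n$. Hence
\[
2^{n^t-1}\leq2^{O(n^{t-1}\log n)},
\]
with a constant depending only on the semantics. This fails for all large $n$. Fixing such an $n$, every code represented by the semantics has width less than $n^t$.
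\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:horty}]
For $\mathbf S_m$, take $x=\neg f$ and $y=f$. The contexts $C_{p,Y}$ are then factual and $B$ is $\neg f$, so the preceding argument uses only (\ref{eq:H}). This gives (a). For (b), put $k=t=2$ and $d=9$ in (\ref{eq:bound}), which would require $320\geq511$.

For the upper bound in (c), use the relation $\{(w,w):w\models p\}$ for each of the $m+1$ atoms $p$. The truth-condition can then read off the valuation of every world in the context.

The lower bound uses the following problem. Three players must decide whether $X_1\cap X_2\cap X_3=\emptyset$, where $X_j\subseteq[r]$ and player $j$ sees the two sets other than $X_j$. Rao and Yehudayoff \cite{RY15} prove that any deterministic protocol must broadcast $\Omega(r)$ bits.

Suppose a model with $k$ binary relations satisfies (\ref{eq:H}), and take $r=m-3$. Let $z_j$ make $a_i$ true exactly for $i\in X_j\cup\{r+j\}$. The three situations are distinct. The factual context $C=\{z_1,z_2,z_3\}\times\{f,\neg f\}$ entails none of the $a_i$ iff $X_1\cap X_2\cap X_3=\emptyset$. Each ordered pair of its six worlds is known to some player. So the players can broadcast the whole structure on $C$ in $36k$ bits. By locality, this determines whether $\ob(\neg f/C)$ holds. Hence $k=\Omega(m)$.
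\end{proof}

\section{Proof of Th.~\ref{th:spread}}\label{app:spread}

The implication (ii)$\Rightarrow$(iii) holds because clear contexts are regular and $\nm$ satisfies the postulates. Lem.~\ref{lem:sperner} gives (iii)$\Rightarrow$(i) and the numerical bound, and Lem.~\ref{lem:cover} gives (i)$\Rightarrow$(ii).

\begin{lemma}\label{lem:sperner}
Let $\kb$ be simple, with $\spr(\kb)\geq4\cdot64^k$. Under any local truth-condition, every model with $k$ binary relations violates {\rm(SA)} or {\rm(NC)} in some clear context of three worlds.
\end{lemma}

\begin{proof}
Put $K=8^k$, so that $\spr(\kb)\geq4K^2$. Let $\mathbf 1$ be the situation that makes all circumstance atoms true. Choose situations $z_1,\dots,z_{2K}$, all different from $\mathbf 1$, whose prescribed conducts $p_i=\pi(z_i)$ are pairwise at distance at least $4K^2$. Let $u_i$ be the world with situation $z_i$ whose conduct differs from $p_i$ on every atom. For a conduct $x$, let $v_x=(\mathbf 1,x)$.

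The \emph{colour} of $(i,x)$ records which of the $k$ relations hold of $(u_i,v_x)$, of $(v_x,u_i)$ and of $(u_i,u_i)$. There are at most $K$ colours. A colour shared by $r$ indices accounts for at least $r-1$ pairs of indices. So for each $x$, at least $K$ of the $K(2K-1)$ unordered pairs $\{i,j\}$ have $(i,x)$ and $(j,x)$ coloured alike. By averaging, there are $i\neq j$ such that
\[
G=\{x:(i,x)\text{ and }(j,x)\text{ have the same colour}\}
\]
contains more than a fraction $1/(2K)$ of all conducts.

Let $E$ be the set of atoms on which $p_i$ and $p_j$ differ, and let $r=|E|\geq4K^2$. By averaging again, the values of the atoms outside $E$ can be fixed so that $G$ contains more than $2^r/(2K)$ of the $2^r$ resulting conducts. Encode each such conduct $x$ by the set $\alpha(x)\subseteq E$ on which it agrees with $p_j$. By Sperner's theorem \cite{Spe28}, an antichain of subsets of $E$ has size at most
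\[
\binom{r}{\lfloor r/2\rfloor}\leq\frac{2^r}{\sqrt r}\leq\frac{2^r}{2K}.
\]
So there are $x,y\in G$ that agree outside $E$ and satisfy $\alpha(x)\subsetneq\alpha(y)$. Thus $x\neq y$, and wherever they differ, $x$ agrees with $p_i$ and $y$ agrees with $p_j$.

Consider the contexts
\[
C=\{u_i,v_x,v_y\},\qquad C'=\{u_j,v_x,v_y\}.
\]
Bodies contain no negated atoms, so $v_x$ and $v_y$ trigger every norm. Hence $u_i$ is least exceptional in $C$, and the heads in force in $T(C)$ are the literals of $p_i$. The world $u_i$ satisfies none of these, and $v_x$ satisfies all those that $v_y$ satisfies. So $C$ is clear. Symmetrically, $C'$ is clear, with the literals of $p_j$ in force.

Let $\ell$ be a literal true in $x$ and false in $y$. Then $\ell$ is live in $C$, where it holds only at $v_x$, and its negation is live in $C'$. Suppose (SA) holds in $C$. Then $\ob(\ell/C)$ is true. Since $x,y\in G$, the map that sends $u_i$ to $u_j$ and fixes $v_x$ and $v_y$ preserves all the relations. By locality, $\ob(\{v_x\}/C')$ is true. But $\{v_x\}$ is inconsistent with the negation of $\ell$. So (NC) fails in $C'$.
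\end{proof}

\begin{lemma}\label{lem:cover}
For each $s\geq1$, a local semantics with $O(s\log(s+1))$ binary relations represents all simple codes of spread at most $s$ on regular contexts.
\end{lemma}

\begin{proof}
Choose a maximal set of values of $\pi$ that are pairwise at distance at least $s+1$, and call its members \emph{centres}. There are at most $s$ centres, since otherwise the spread would exceed $s$. List them as $p_1,\dots,p_s$, with repetitions if necessary. By maximality, each world $u$ has an index $c(u)$ such that $\pi(z_u)$ and $p_{c(u)}$ differ on at most $s$ atoms. Let $L(u)$ be a list of these atoms.

For a conduct $p$, let $n_p(v,w)$ count the atoms on which $x_v$ agrees with $p$ and $x_w$ does not. Label each ordered pair $(u,v)$ with:
\begin{description}
\item[{\rm(a)}] whether $\tau(u)\subseteq\tau(v)$;
\item[{\rm(b)}] the index $c(u)$, and the string of at most $s$ bits saying, for each position in $L(u)$, whether $x_v$ agrees with $\pi(z_u)$ on that atom;
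\item[{\rm(c)}] the numbers $\min(s+1,n_{p_i}(u,v))$, for $i\in[s]$.
\end{description}
A label takes $O(s\log(s+1))$ bits. Use one relation for each bit.

Let $C$ be regular. Its least exceptional worlds are identified by (a). Let $u$ be one of them, and put $q=\pi(z_u)$ and $p=p_{c(u)}$. For $v,w\in C$,
\[
x_w\succeq_{T(C)}x_v\quad\text{iff}\quad n_q(v,w)=0.
\]
Let $e(v,w)$ count the atoms in $L(u)$ on which $x_v$ agrees with $q$ and $x_w$ does not. This number is at most $s$, and can be read from part (b) of the labels of $(u,v)$ and $(u,w)$. Since $p$ and $q$ differ exactly on $L(u)$,
\[
n_q(v,w)=n_p(v,w)+e(v,w)-e(w,v).
\]
If $n_p(v,w)\geq s+1$, the right-hand side is positive. Otherwise part (c) of the label of $(v,w)$ gives $n_p(v,w)$ exactly. In either case, the labels decide whether $n_q(v,w)=0$, and so they determine $\best(C)$.

Let $\Phi$ accept a structure iff its labels are well formed and, for every $u$ selected by (a), the worlds computed to be best all lie in $B$. This class is closed under isomorphism, depends only on $s$, and gives the verdicts of the code on every regular context.
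\end{proof}

\begin{thebibliography}{99}

\bibitem{BGKL03} L.~Babai, A.~G\'al, P.~Kimmel and S.~Lokam. Communication complexity of simultaneous messages. \emph{SIAM Journal on Computing} 33, 2003.

\bibitem{Bou94} C.~Boutilier. Toward a logic for qualitative decision theory. In \emph{Proc.\ KR}, 1994.

\bibitem{Del20} J.~Delgrande. A preference-based approach to defeasible deontic inference. In \emph{Proc.\ KR}, 2020.

\bibitem{DW91} J.~Doyle and M.~Wellman. Impediments to universal preference-based default theories. \emph{Artificial Intelligence} 49, 1991.

\bibitem{Goble96} L.~Goble. Utilitarian deontic logic. \emph{Philosophical Studies} 82, 1996.

\bibitem{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{GNSTW16} P.~Gopalan, N.~Nisan, R.~Servedio, K.~Talwar and A.~Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In \emph{Proc.\ ITCS}, 2016. arXiv:1508.02420.

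\bibitem{H69} B.~Hansson. An analysis of some deontic logics. \emph{No\^us} 3, 1969.

\bibitem{Horty93} J.~Horty. Deontic logic as founded on nonmonotonic logic. \emph{Annals of Mathematics and Artificial Intelligence} 9, 1993.

\bibitem{Horty12} J.~Horty. \emph{Reasons as Defaults}. Oxford University Press, 2012.

\bibitem{Horty14} J.~Horty. Deontic modals: why abandon the classical semantics? \emph{Pacific Philosophical Quarterly} 95, 2014.

\bibitem{KRS02} G.~Kalai, A.~Rubinstein and R.~Spiegler. Rationalizing choice functions by multiple rationales. \emph{Econometrica} 70, 2002.

\bibitem{KLMY21} A.~Knop, S.~Lovett, S.~McGuire and W.~Yuan. Log-rank and lifting for AND-functions. In \emph{Proc.\ STOC}, 2021. arXiv:2010.08994.

\bibitem{KM10} N.~Kolodny and J.~MacFarlane. Ifs and oughts. \emph{Journal of Philosophy} 107, 2010.

\bibitem{KLM90} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 1990.

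\bibitem{L73} D.~Lewis. \emph{Counterfactuals}. Blackwell, 1973.

\bibitem{L81} D.~Lewis. Ordering semantics and premise semantics for counterfactuals. \emph{Journal of Philosophical Logic} 10, 1981.

\bibitem{Mak89} D.~Makinson. General theory of cumulative inference. In \emph{Non-Monotonic Reasoning}, LNCS 346. Springer, 1989.

\bibitem{MT01} D.~Makinson and L.~van der Torre. Constraints for input/output logics. \emph{Journal of Philosophical Logic} 30, 2001.

\bibitem{Parent26} X.~Parent. Defeasible conditional obligation in a two-tiered preference-based semantics (extended version). arXiv:2604.26977, 2026.

\bibitem{RY15} A.~Rao and A.~Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. In \emph{Proc.\ CCC}, 2015.

\bibitem{Spe28} E.~Sperner. Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Mathematische Zeitschrift} 27, 1928.

\bibitem{vF72} B.~van Fraassen. The logic of conditional obligation. \emph{Journal of Philosophical Logic} 1, 1972.

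\bibitem{War68} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 1968.

\end{thebibliography}

\end{document}
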